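# Learning General Halfspaces with Adversarial Noise in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning halfspaces with an arbitrary threshold to error $O(\epsilon)$ when an $\epsilon$-fraction of the data is adversarial. For Gaussian points with corrupted labels, a gradient method was known to do this with $\tilde O(d/\epsilon^2)$ samples. If the points are also corrupted, or if their distribution is only log-concave, the known algorithms have unspecified polynomial complexity. For each of these two harder problems, we give an algorithm that uses the optimal $O(d/\epsilon)$ samples and runs in time nearly linear in the size of its input. The log-concave algorithm rests on the fact that conditioning on a convex set of mass $\epsilon$ distorts the covariance in only $O(\log(1/\epsilon))$ directions.

## 1. Introduction

This paper concerns the time and data needed to learn a linear classifier from adversarially corrupted examples. We begin with the noise models and what is known about them.

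### 1.1. Background and Motivation

A halfspace, or LTF, is a function $f=\mathrm{sign}(\ell)$ with $\ell$ affine on $\mathbb R^d$. We assume $d\ge2$ throughout.

**Definition 1.1** (Noise Models)**.** Fix a distribution $\mu$ on $\mathbb R^d$ and an unknown halfspace $f$.

- Under *adversarial label noise* of rate $\epsilon$, the learner receives i.i.d. examples from a distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$ with marginal $\mu$ and $\Pr[y\ne f(\mathbf x)]\le\epsilon$. We write $\mathrm{opt}$ for the infimum of the errors of halfspaces on $\mathcal D$.
- Under *nasty noise* of rate $\epsilon$ (Bshouty et al., 2002), $N$ i.i.d. examples $(\mathbf x,f(\mathbf x))$ are drawn. An adversary inspects them all and replaces up to $\epsilon N$ by arbitrary labeled points.

The second model is stronger: except with probability $e^{-\epsilon N/3}$, label noise of rate $\epsilon$ is nasty noise of rate $2\epsilon$.

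**General vs Homogeneous Halfspaces** For halfspaces through the origin, error $O(\epsilon)$ is achievable in polynomial time under isotropic log-concave marginals (Awasthi et al., 2017). A threshold can make one label rare, and much less is known in that case. Diakonikolas et al. (2018b) handle nasty noise under the Gaussian with $\mathrm{poly}(d/\epsilon)$ samples and time. Diakonikolas et al. (2022) handle label noise under the Gaussian by online gradient descent, with $N=\tilde O(d\log(1/\delta)/\epsilon^2)$ samples and $\tilde O(Nd)$ time. Zheng (2026) handles label noise under every log-concave marginal with $\mathrm{poly}(d/\epsilon)$ samples and time, using a sum-of-squares program.

**Motivation** The only fast algorithm among these needs both the weaker adversary and an exactly Gaussian marginal. Its sample size also exceeds, by a factor of $1/\epsilon$, the lower bound $\Omega((d+\log(1/\delta))/\epsilon)$, which holds even without noise (Long, 1995; Balcan & Long, 2013).

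*Can general halfspaces be learned in about the time it takes to read $d/\epsilon$ examples, even when the points are corrupted or are not Gaussian?*

### 1.2. Our Results and Techniques

The answer is yes in both cases. Below, $C$ is a universal constant, $\epsilon,\delta\in(0,1/2)$ are inputs, and $\tilde O$ hides powers of $\log(d/(\epsilon\delta))$.

**Theorem 1.2** (Gaussian Marginal, Nasty Noise)**.** *Let $\mu=\mathcal N(\mathbf 0,\mathbf I)$. There is an algorithm that takes $N=O((d+\log(1/\delta))/\epsilon)$ examples with nasty noise of rate $\epsilon$ and runs in time $\tilde O(Nd)$. With probability at least $1-\delta$, it outputs a halfspace $\hat f$ with $\Pr_\mu[\hat f\ne f]\le C\epsilon$.*

**Theorem 1.3** (Log-Concave Marginal, Label Noise)**.** *Let $\mathcal D$ have an unknown isotropic log-concave marginal and arbitrary labels. There is an algorithm that draws $N=O(d\log(1/\delta)/\epsilon)$ examples and runs in time $\tilde O(Nd)$. With probability at least $1-\delta$, it outputs a halfspace with error at most $C\,\mathrm{opt}+\epsilon$. Isotropy can be dropped at the price of $O(d^3)$ additional time.*

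Each theorem implies the guarantee of Diakonikolas et al. (2022) and saves a factor of $1/\epsilon$ in both samples and time. Each also replaces the polynomial running time previously known in its own setting by $\tilde O(d^2/\epsilon)$. We have not optimized $C$, and we make no claim about nasty noise under general log-concave marginals.

**Discussion** Both algorithms first find a halfspace, called a *cap*, inside which both labels have constant probability. They then run gradient descent inside it. Zheng (2026) finds such a cap after robustly estimating the covariance of the rare class, which is the step that uses sum-of-squares.

We never estimate that covariance. Instead we shrink the cap over $O(\log(1/\epsilon))$ rounds. Each round whitens the current cap, which needs no labels, and then looks for one direction separating the centroid of the cap from that of the rare class. Mislabeled points can hide the latter centroid along directions in which the rare class has large variance. Our structural result says that there are few such directions.

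Call a distribution *rounded* if its mean has norm at most $1/100$ and its covariance lies between $\mathbf I/4$ and $4\mathbf I$. Write $\lambda_j$ for the $j$-th largest eigenvalue.

**Theorem 1.4** (Spectrum of a Convex Restriction)**.** *Let $\nu$ be a rounded log-concave distribution on $\mathbb R^d$, let $L\ge1$, and let $A$ be convex with $\nu(A)\ge e^{-L}$. For all $j\le d$, the conditional distribution $\nu_A$ satisfies*
$$\lambda_j\big(\mathbf E_{\nu_A}[\mathbf x\mathbf x^\top]\big)\le C(1+L/j)^2,\qquad \lambda_{d+1-j}\big(\mathrm{Cov}(\nu_A)\big)\ge e^{-2L/j}/C .$$

We search the high-variance directions at random, at a cost exponential in their number. The inequality of Paouris (2006) bounds this number by $O(L^2)$, which is too large when $L=\ln(1/\epsilon)$. With Theorem 1.4, $\tilde O(1/\epsilon)$ trials suffice. The lower bound in the theorem lets us whiten without ever forming a $d\times d$ matrix.

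Nasty noise raises a different difficulty. The adversary can make early iterates depend on later examples, so no batch is fresh. We therefore round each iterate to a lattice whose mesh is proportional to the current accuracy. Only $2^{O(d)}$ iterates are then possible at each step, and a union bound loses no logarithmic factor.

### 1.3. Related Work

Our second stage follows Diakonikolas et al. (2022) in applying online gradient descent to ramp losses on a fixed shrinking schedule. It is also close to the localized perceptron of Yan & Zhang (2017). The two-stage plan, the hinge potential of Section 5, and the transfer of error from the cap to the whole space all appear in Zheng (2026). Lemma 3.1 is a version of the transfer lemma of that paper for arbitrary caps, with the same extrapolation argument.

Filtering until few large eigenvalues remain, and then searching their span, goes back to Diakonikolas et al. (2018a). Robust gradient estimation is used by Prasad et al. (2020), and robust estimation from block means by Depersin & Lecué (2022).

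For homogeneous halfspaces with corrupted points, Shen (2021; 2023) obtains sample complexity nearly linear in $d$ and, for malicious noise, nearly linear time. For general Gaussian halfspaces with label noise, Diakonikolas et al. (2024) study query complexity. A recent preprint (arXiv:2612.46328) obtains approximation ratio $1+\eta$ with complexity $(d/\eta)^{O(1/\eta^2)}\mathrm{poly}(1/\epsilon)$, which is incomparable to our results.

## 2. Preliminaries

The letters $c,C$ denote positive universal constants that may change between occurrences. Subscripted constants are fixed. We set $L=\ln(1/\epsilon)$ and $\|g\|_\mu=(\mathbf E_\mu g^2)^{1/2}$, and we put $\lambda_j=0$ when $j$ exceeds the dimension. Averages over a multiset $S$ are written $\mathbf E_S$ and $\Pr_S$.

A *cap* is a set $\{h>0\}$ of positive mass with $h$ affine, so $\mathbb R^d$ is a cap. A map $\mathbf z=\mathbf W(\mathbf x-\mathbf c)$ *rounds* $\nu$ if the law of $\mathbf z$ under $\nu$ is rounded. Log-concave marginals are assumed to have densities. We count real arithmetic operations, charging $O(r^3)$ for diagonalizing an $r\times r$ matrix and unit cost for standard scalar functions, including the Gaussian distribution function $\Phi$ and its inverse.

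**Fact 2.1** (see Lovász & Vempala, 2007; Brazitikos et al., 2014)**.** *Affine images and convex restrictions preserve log-concavity. Let $\mu$ be log-concave and let $g\not\equiv0$ be affine.*

1. *We have $\Pr[g\ge\mathbf Eg]\ge1/e$, and $t\mapsto\Pr[g\ge t]$ is log-concave. A nonconstant $g$ has density at most $(\mathrm{Var}\,g)^{-1/2}$.*
2. *We have $\Pr[|g|\le t\|g\|_\mu]\le Ct$, and $(\mathbf E|g|^q)^{1/q}\le Cq\,\mathbf E|g|$ for $q\ge1$. If $g\ge0$ almost surely, then $\|g\|_\mu\le\sqrt2\,\mathbf Eg$.*
3. *An isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c\|\boldsymbol\zeta\|}$ at every $\boldsymbol\zeta$, and at least $c$ when $\|\boldsymbol\zeta\|\le c$.*

By part 2, if $\mu(A)\ge\beta$, then every affine $g$ satisfies
$$c\beta\|g\|_\mu\le\|g\|_{\mu_A}\le\beta^{-1/2}\|g\|_\mu.\tag{1}$$

**Fact 2.2** (Slicing Theorem; Klartag & Lehec, 2025)**.** *A log-concave density $\varphi$ on $\mathbb R^j$ with covariance $\boldsymbol\Sigma$ satisfies $c^j\le\|\varphi\|_\infty\sqrt{\det\boldsymbol\Sigma}\le C^j$.* (The lower bound is classical.)

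**Fact 2.3** (Adamczak et al., 2010)**.** *Draw $n\ge Cd/\tau$ points from an isotropic log-concave distribution. With probability $1-\tau$, their mean has norm at most $1/200$ and their covariance is within $1/200$ of $\mathbf I$ in operator norm.*

**The rare label.** Both algorithms start by counting the labels of $n$ examples. They rename the rarer label $+1$ and call its frequency $\hat p$. With this naming, write
$$f=\mathrm{sign}(\ell^*),\quad H^*=\{\ell^*>0\},\quad p=\mu(H^*),\quad \mu_+=\mu_{H^*},\quad \mathbf c_+=\mathbf E_{\mu_+}\mathbf x .$$
In either noise model, Chernoff bounds give $|\hat p-p|\le p/10+3\epsilon$ with probability $1-Ce^{-c\epsilon n}$. If $\hat p\le C_0\epsilon$, we output the constant $-1$, which has error $O(\epsilon)$. Otherwise
$$\hat p>C_0\epsilon,\qquad 0.8\hat p\le p\le1.2\hat p\le0.6.\tag{2}$$
We assume (2) from now on. The constant $C_0$ is chosen last and large, so $\epsilon$ and $\epsilon/p$ are smaller than any constant we need.

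A cap $H$ is *balanced* if $1.5p\le\mu(H)\le C_1p$ and $\mu_+(H)\ge1/e$. The universal constant $C_1\ge125$ is fixed in Proposition 5.5.

## 3. Structural Result: The Geometry of Log-Concave Caps

We first prove Theorem 1.4. We then show that a perturbation which is small inside a cap moves little mass across its boundary, from either side.

*Proof of Theorem 1.4.* Let $\varphi$ and $\psi$ be the densities of the projections of $\nu$ and $\nu_A$ onto a $j$-dimensional subspace. Then $\psi\le e^L\varphi$, and $c^j\le\|\varphi\|_\infty\le C^j$ by Fact 2.2.

Let $\mathbf x_0$ maximize $\varphi$ and put $\tau=j/(j+L)$. Integrating
$$\varphi(\mathbf x)^\tau\varphi(\mathbf x_0)^{1-\tau}\le\varphi(\tau\mathbf x+(1-\tau)\mathbf x_0)$$
gives $\int\varphi^\tau\le\tau^{-j}\|\varphi\|_\infty^{\tau-1}$. Hence
$$1=\int\psi\le\|\psi\|_\infty^{1-\tau}e^{\tau L}\int\varphi^\tau\le\Big(\frac{\|\psi\|_\infty}{\|\varphi\|_\infty}\Big)^{1-\tau}e^{\tau L}\tau^{-j}.$$
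Since $j(1-\tau)=\tau L$, this rearranges to
$$(\|\varphi\|_\infty/\|\psi\|_\infty)^{1/j}\le e(1+L/j)^{1+j/L}\le e^2(1+L/j).$$

Let $\boldsymbol\Sigma=\mathrm{Cov}(\nu_A)$. On the span of its top $j$ eigenvectors, Fact 2.2 gives $\|\psi\|_\infty^{1/j}\le C\lambda_j(\boldsymbol\Sigma)^{-1/2}$. Thus $\lambda_j(\boldsymbol\Sigma)\le C(1+L/j)^2$. The second moment matrix is a rank-one update of $\boldsymbol\Sigma$, so interlacing proves the first claim for $j\ge2$. For $j=1$ and a unit vector $\mathbf u$, use
$$\mathbf E_{\nu_A}(\mathbf u\cdot\mathbf x)^2\le(e^L\,\mathbf E_\nu|\mathbf u\cdot\mathbf x|^{2L})^{1/L}\le CL^2 .$$

On the span of the bottom $j$ eigenvectors, $c\,\lambda_{d+1-j}(\boldsymbol\Sigma)^{-1/2}\le\|\psi\|_\infty^{1/j}\le Ce^{L/j}$. This is the second claim. □

**Lemma 3.1** (Boundary Stability)**.** *Let $\mu$ be log-concave, let $H=\{h>0\}$ have mass $m>0$, and let $s=\mathbf E_{\mu_H}h$. If $g$ is affine and $\|g\|_{\mu_H}\le\rho s$ with $\rho\le c$, then the set $E=\{|h|\le|g|\}$ satisfies*
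$$\mu(E)\le C\rho m,\qquad\mathbf E_\mu[|g|\mathbb 1_E]\le C\rho^2sm .$$

*Proof.* For constant $h$ both bounds follow from Markov's inequality applied to $g^2$. Otherwise scale $h$ and $g$ together so that $h$ has unit variance under $\mu_H$. Choose affine coordinates $\boldsymbol\zeta=(\zeta_1,\zeta_2)$ such that $\zeta_1=h$, the function $g$ is affine in $\boldsymbol\zeta$, and $\boldsymbol\zeta$ has covariance $\mathbf I$ and mean $\boldsymbol\zeta^0=(s,0)$ under $\mu_H$. With $R=\|\boldsymbol\zeta-\boldsymbol\zeta^0\|$ we have $|g|\le\rho s(1+R)$.

Let $m\varphi$ be the density of $\boldsymbol\zeta$ under $\mu$. On $\{\zeta_1>0\}$, $\varphi$ is its density under $\mu_H$. For any $\boldsymbol\zeta$, put $\theta=s/(2s+2|\zeta_1|)$. The point $\boldsymbol\zeta^0+\theta(\boldsymbol\zeta-\boldsymbol\zeta^0)$ has first coordinate at least $s/2$. Log-concavity and Fact 2.1(3) therefore give
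$$\varphi(\boldsymbol\zeta)^\theta\varphi(\boldsymbol\zeta^0)^{1-\theta}\le Ce^{-c\theta R},\qquad\varphi(\boldsymbol\zeta^0)\ge c .$$
So $\varphi(\boldsymbol\zeta)\le e^{C/\theta-cR}$. On $E$ we have $1/\theta\le2+2\rho(1+R)$, and hence $\varphi\le Ce^{-cR/2}$ when $\rho$ is small.

For each integer $j\ge1$, the set $E\cap\{R\le j\}$ has area at most $16\rho j^3$. This is clear if $\rho j\ge1/4$. Otherwise every point of the set has $|\zeta_1|\le2\rho sj\le s/2$. If such a point exists, then $s\le2j$, so the set lies in $\{|\zeta_1|\le4\rho j^2,\ |\zeta_2|\le j\}$. Summing over the annuli $j-1\le R<j$ proves both bounds. □

## 4. Learning LTFs in a Balanced Cap via Online Gradient Descent

Let $\mu$ be log-concave, let $H$ be a balanced cap, and let $\mathbf z$ round $\nu=\mu_H$. Put $\bar{\mathbf z}=(\mathbf z,1)$. Then $\|\mathbf w\cdot\bar{\mathbf z}\|_\nu=\Theta(\|\mathbf w\|)$ for $\mathbf w\in\mathbb R^{d+1}$. Normalize the target as $\ell^*=\mathbf w^*\cdot\bar{\mathbf z}$ with $\|\mathbf w^*\|=1$. Each of its two sides has $\nu$-mass at least $\beta=1/(eC_1)$.

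Until Section 4.1, expectations are over $\mathcal D$ conditioned on $\mathbf x\in H$, where the noise rate is at most $\epsilon'=\epsilon/\mu(H)$. In the nasty model, $\mathcal D$ means the noiseless distribution. The ramp loss $2\,\mathbf E\min\{b,(-y\,\mathbf w\cdot\bar{\mathbf z})_+\}$ has negative gradient
$$\mathbf G(\mathbf w,b)=\mathbf E\big[(y-\mathrm{sign}(\mathbf w\cdot\bar{\mathbf z}))\,\mathbb 1\{|\mathbf w\cdot\bar{\mathbf z}|\le b\}\,\bar{\mathbf z}\big].$$

**Lemma 4.1** (Band Estimates)**.** *Let $\mathbf w$ be a unit vector at angle $\theta$ from $\mathbf w^*$, and let $\ell=\mathbf w\cdot\bar{\mathbf z}$.*

*(a) For all unit $\mathbf u$ and $b>0$, $\ \mathbf E[(1+(\mathbf u\cdot\bar{\mathbf z})^2)\mathbb 1\{|\ell|\le b\}]\le Cb$.*

*(b) For a constant $C_2$, $\ \mathbf E[|\ell^*|\,\mathbb 1\{\mathrm{sign}(\ell)\ne f,\ |\ell|\le C_2\sin\theta\}]\ge c\sin^2\theta$.*

*Proof.* (a) Choose isotropic planar coordinates $\boldsymbol\zeta$ in which $\ell=\sigma\zeta_1+t$ and $\mathbf u\cdot\bar{\mathbf z}$ is affine with bounded coefficients. Here $\sigma^2+t^2=\Theta(1)$. By Fact 2.1(3), the expectation is at most $C\int e^{-c|\zeta_1|}\mathbb 1\{|\sigma\zeta_1+t|\le b\}\,d\zeta_1$. Now apply Fact 2.1(2) to the Laplace distribution.

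(b) Write $\mathbf w=\cos\theta\,\mathbf w^*+\sin\theta\,\mathbf u$ with $\mathbf u\perp\mathbf w^*$ a unit vector. Choose isotropic planar coordinates in which $\ell^*=\sigma(\zeta_1-t)$ with $t\ge0$ and $q=\mathbf u\cdot\bar{\mathbf z}$ is affine.

The region $\{\zeta_1\ge t+\beta/4,\ \|\boldsymbol\zeta\|\le C\}$ has mass at least $\beta/2$, so it contains a point $\boldsymbol\zeta'$ of density at least $c$. By log-concavity, the density is at least $c$ on the convex hull of $\boldsymbol\zeta'$ and the central disc of Fact 2.1(3). This hull contains an axis-parallel square of constant half-side $c'$ centered at $(t/\zeta_1')\boldsymbol\zeta'$, a point where $\ell^*=0$. Also $t\le C$, and so $|\sigma|=\Theta(1)$.

Let $(a,b)$ be coordinates relative to the center of the square. Then $\ell^*=\sigma a$ and $q=q_1a+q_2b+q_0$, with all $q_i=O(1)$. The function $q_2b+q_0=q-(q_1/\sigma)\ell^*$ has a coefficient vector of norm at least $1$, because $\mathbf u\perp\mathbf w^*$. Hence $|q_2|+|q_0|\ge c$, and $|q_2b+q_0|\ge c$ for at least a quarter of the values $b\in[-c',c']$. We have
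$$\ell=(\sigma\cos\theta+q_1\sin\theta)\,a+\sin\theta\,(q_2b+q_0).$$
Take such a $b$ and $0<a<c''\sin\theta$, with $c''$ a small constant. At the two points $(\pm a,b)$, the function $\ell$ has the same sign and magnitude $O(\sin\theta)$, while $\ell^*$ has opposite signs. So one of the two is misclassified. Integrating $|\sigma|a$ over this range proves (b). □

The algorithm below has small constants $\kappa,\alpha$ and uses the radii $r_j=\sqrt2(1-\alpha)^j$.

> **Algorithm 1** Online Gradient Descent with Lattice Rounding
>
> **Input:** accuracy $\rho$. For $j=0,1,\dots$, while $r_j>\rho$:
> 1. Obtain an estimate $\widehat{\mathbf G}_j$ of $\mathbf G_j$, where $\mathbf G_0=\mathbf E[y\bar{\mathbf z}]$ and $\mathbf G_j=\mathbf G(\mathbf w_j,C_2r_j)$ for $j\ge1$.
> 2. Let $\mathbf w'$ be the normalization of $\widehat{\mathbf G}_0$ if $j=0$, and of $\mathbf w_j+\kappa\,\mathrm{proj}_{\mathbf w_j^\perp}\widehat{\mathbf G}_j$ otherwise.
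> 3. Round $\mathbf w'$ to the lattice $\frac{\alpha r_j}{\sqrt{d+1}}\mathbb Z^{d+1}$ and normalize to get $\mathbf w_{j+1}$.
>
> **Return** $\mathrm{sign}(\mathbf w\cdot\bar{\mathbf z})$ for the last iterate $\mathbf w$.

**Proposition 4.2** (Convergence)**.** *There are constants $c_1,C_3$ such that the following holds when $C_3\epsilon'\le\rho\le c$. As long as the estimates satisfy $\|\widehat{\mathbf G}_j-\mathbf G_j\|\le c_1r_j$, both the lattice point of Step 3 and $\mathbf w_{j+1}$ lie within $r_{j+1}$ of $\mathbf w^*$. If all estimates satisfy this bound, the output disagrees with $f$ on $\mu$-mass at most $C\rho p$.*

*Proof.* Rounding and normalizing each move the vector by at most $\alpha r_j/2$. For the first claim it therefore suffices to show, inductively, that $\|\mathbf w'-\mathbf w^*\|\le(1-2\alpha)r_j$.

For $j=0$, we have $\mathbf G_0\cdot\mathbf w^*\ge\mathbf E|\ell^*|-2\sqrt{\epsilon'}\|\ell^*\|_\nu\ge c$ and $\|\mathbf G_0\|\le C$. Thus $\mathbf w'\cdot\mathbf w^*\ge c$, which suffices for small $\alpha$.

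For $j\ge1$, drop the subscript. Let $D=\|\mathbf w-\mathbf w^*\|\le r\le\sqrt2$ and $B=\{|\ell|\le C_2r\}$. Then $\cos\theta\ge0$ and $D/\sqrt2\le\sin\theta\le D$. Lemma 4.1(a) gives $\|\mathbf G\|\le Cr$ and
$$\mathbf E[(\ell^*)^2\mathbb 1_B]\le2\,\mathbf E[(\ell^2+(\ell-\ell^*)^2)\mathbb 1_B]\le Cr^3 .$$
Write $y-\mathrm{sign}(\ell)=(f-\mathrm{sign}(\ell))+(y-f)$. Applying Lemma 4.1(b) to the first term and Cauchy–Schwarz to the second gives
$$\mathbf G\cdot\mathbf w^*\ge cD^2-C\sqrt{\epsilon'r^3}.$$
Moreover $\mathbf G\cdot\mathbf w=\mathbf E[(y\ell-|\ell|)\mathbb 1_B]\le0$. Hence projecting $\mathbf G$ onto $\mathbf w^\perp$ does not decrease its inner product with $\mathbf w^*$. The estimation error changes the projected inner product by at most $c_1r\sin\theta$. Finally, normalizing a vector of norm at least $1$ does not move it away from $\mathbf w^*$. Therefore
$$\|\mathbf w'-\mathbf w^*\|^2\le(1-2c\kappa)D^2+2\kappa r^2\big(C\sqrt{\epsilon'/r}+c_1\big)+C\kappa^2r^2\le(1-c\kappa)r^2$$
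when $\kappa$, $c_1$ and $1/C_3$ are small. This again suffices for small $\alpha$.

It remains to pass from the cap to $\mathbb R^d$. The law $\mu_{H\cap H^*}$ is a restriction of constant mass of both $\nu$ and $\mu_+$. By (1), the norms $\|\cdot\|_\nu$ and $\|\cdot\|_{\mu_+}$ are equivalent on affine functions. So the last iterate has $\|\ell-\ell^*\|_{\mu_+}\le C\rho$, while $\mathbf E_{\mu_+}\ell^*\ge c$. Disagreement implies $|\ell^*|\le|\ell-\ell^*|$, and Lemma 3.1 with $h=\ell^*$ completes the proof. □

### 4.1. Proof of Theorem 1.2

We use two results on mean estimation.

**Fact 4.3.** *There is a constant $\gamma_0>0$ for which the following hold.*

*(a) (Charikar et al., 2017, Proposition B.1.) Draw $n\ge d$ i.i.d. points in $\mathbb R^d$ with mean $\mathbf m$ and covariance at most $\sigma^2\mathbf I$. With probability $1-e^{-cn}$, some $(1-\gamma_0/2)n$ of them have second moment about $\mathbf m$ at most $C\sigma^2\mathbf I$.*

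*(b) (Dong et al., 2019; see also Cheng et al., 2019.) Let $\gamma\le\gamma_0$ be a constant. Suppose we are given $\sigma$ and $n$ points, some $(1-\gamma)n$ of which have empirical mean $\mathbf m$ and empirical covariance at most $\sigma^2\mathbf I$. In time $\tilde O(nd\log(1/\tau))$, a randomized algorithm finds, with probability $1-\tau$, a vector within $C\sigma\sqrt\gamma$ of $\mathbf m$.*

All steps use the same $N$ examples, and $\epsilon N$ is a large multiple of $d+\ln(1/\delta)$. In particular, (2) may be assumed at a cost of $\delta/4$ in probability. If the adversary may also reorder the examples, we first shuffle them.

**Finding the cap.** If $\hat p\ge1/100$, then $H=\mathbb R^d$ is balanced, and we set $m=1$. Otherwise $H^*=\{\mathbf u^*\cdot\mathbf x>t\}$ with $\|\mathbf u^*\|=1$ and $t\ge2$, and $\mathbf c_+=a\mathbf u^*$ with $a\ge t$.

The law $\mu_+$ is $1$-subgaussian about its mean. So, except with probability $\delta/8$, the clean positive points have mean within $0.1$ of $\mathbf c_+$ and covariance at most $2\mathbf I$. Those left untouched form all but an $O(1/C_0)$ fraction of both the clean and the observed positives. They therefore have covariance at most $3\mathbf I$ and mean within $0.1+O(C_0^{-1/2})$ of $\mathbf c_+$. Fact 4.3(b), applied to the observed positives, estimates $\mathbf c_+$ within $1/4$ except with probability $\delta/8$. Round the estimate to $\mathbf v\in(2\sqrt d)^{-1}\mathbb Z^d$. Then $\|\mathbf v-\mathbf c_+\|\le1/2$.

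Let $m$ be the power of two in $[4\hat p,8\hat p)$, so that $3p\le m\le10p$. Set
$$H=\{\mathbf v\cdot\mathbf x/\|\mathbf v\|>\Phi^{-1}(1-m)\}.$$
The angle $\theta$ between $\mathbf v$ and $\mathbf u^*$ is acute and has $\sin\theta\le1/(2t)$. Thus $t-t\cos\theta\le1/(4t)$. The Gaussian hazard rate is at most $2t$ on $[0,t]$, so $\Phi(-t\cos\theta)\le e^{1/2}p<m$. Hence $H$ contains $\{\mathbf v\cdot\mathbf x/\|\mathbf v\|>t\cos\theta\}$. This set has $\mu_+$-mass at least $1/2$, by the symmetry of the coordinates orthogonal to $\mathbf u^*$. So $H$ is balanced. Standardizing the coordinate along $\mathbf v$ rounds $\mu_H$ and costs $O(d)$ per point.

**Estimating the gradients.** Let $A$ be a large constant, and run Algorithm 1 with $\rho=\max\{C_3,8A/\gamma_0\}\,\epsilon/m$. By (2), $\rho\le c$.

At step $j$, evaluate on each example the integrand defining $\mathbf G_j$, multiplied by $\mathbb 1_H/m$. Average these vectors over consecutive blocks of size $\lceil A/(r_jm)\rceil$, and apply Fact 4.3(b) to the block means. The number of full blocks satisfies
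$$n_j\ge\frac{r_jmN}{4A}\ge\frac{2\epsilon N}{\gamma_0}\cdot\frac{r_j}{\rho}.$$

The *state* at step $j$ consists of the naming of the labels, $m$, $\mathbf v$ and $\mathbf w_j$, whichever are defined. Call it *admissible* if $m$ and $\mathbf v$ obey the bounds above and, for $j\ge1$, $\mathbf w_j$ comes from a lattice point within $r_j$ of the corresponding $\mathbf w^*$. This family does not depend on the sample. By comparing volumes, a ball of radius $O(r)$ contains $e^{O(d)}$ points of a cubic lattice of mesh $r/\sqrt d$. So there are $e^{O(d)}$ admissible states at each step.

Fix an admissible state. On the clean sample, the block means are i.i.d. with mean $\mathbf G_j$. Their covariance is at most $(Cr_j^2/A)\mathbf I$, by Lemma 4.1(a) or, for $j=0$, by roundedness. Apply Fact 4.3(a) to them. The probability that it fails for some step and some admissible state is at most
$$\sum_je^{O(d)-c\epsilon Nr_j/\rho}\le\delta/4,$$
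because the ratios $r_j/\rho$ exceed $1$ and form a geometric sequence.

Suppose that it never fails. The adversary touches at most $\epsilon N\le\gamma_0n_j/2$ blocks. So, in every admissible state, $(1-\gamma_0)n_j$ of the observed block means have second moment about $\mathbf G_j$ at most $(Cr_j^2/A)\mathbf I$. Fact 4.3(b) then has error at most $Cr_j/\sqrt A\le c_1r_j$. We give its $O(L)$ calls total failure probability $\delta/4$.

By Proposition 4.2 and induction, every state reached is admissible, and the output has error at most $C\rho p=O(\epsilon)$. Each of the $O(L)$ steps takes time $\tilde O(Nd)$. □

## 5. Finding a Balanced Cap in Nearly Linear Time

In this section $\mu$ is rounded and log-concave, and the noise is label noise of known rate at most $\epsilon$. We may be able to afford only $O(d)$ positive examples, so all rounds share one set of them. The first two lemmas, proved in the appendices, describe this set and the linear algebra that we need.

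**Lemma 5.1** (Reusable Sample)**.** *Let $\gamma>0$ be a constant, let $C_\gamma$ and $C_0$ be large in terms of $\gamma$, and let $J=\lceil L^4\rceil$. Let $S$ consist of the points labeled $+1$ among $\lceil C_\gamma d/\hat p\rceil$ examples. With probability $0.9$, $|S|=\Theta(d)$ and:*

- *(S1) $|\Pr_S[A]-\mu_+(A)|\le\gamma$ for every halfspace $A$;*
- *(S2) $\mathbf E_S[g^2\mathbb 1_{H^*}]\le6\|g\|_{\mu_+}^2$ for every affine $g$;*
- *(S3) $\lambda_J(\mathbf E_S[\mathbf x\mathbf x^\top])\le C$, where $C$ does not depend on $\gamma$.*

**Lemma 5.2** (Implicit Whitening)**.** *Let $H$ be a cap with $\mu(H)\ge\epsilon$, and let $S$ be as above. From $n\ge Cd/\tau$ fresh samples of $\mu_H$, in time $\tilde O(nd/\epsilon)$ and with probability $1-\tau-\epsilon$, one can compute:*

- *a map $\mathbf z=\mathbf W(\mathbf x-\mathbf c)$ rounding $\mu_H$, where $\mathbf W$ is symmetric and can be applied to a vector in time $\tilde O(nd/\epsilon)$;*
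- *a subspace $U$ of dimension $O(L^5)$ with $\mathbf E_S(\mathbf u\cdot\mathbf z)^2\le C_4$ for all unit $\mathbf u\perp U$, where $C_4$ does not depend on $\gamma$.*

The next procedure finds a direction pointing from the cap toward the rare class. Put $k=4\lceil L/16\rceil$, and let $\mathrm{clip}$ truncate to $[-\gamma^{-1/2},\gamma^{-1/2}]$. The constants $K$, $R$ and $\gamma$ are chosen in this order in the proof.

> **Algorithm 2** Filter and Search
> 1. Set $\omega\equiv1$ on $S$. Let $(\lambda_j,\mathbf u_j)$ always denote the eigenpairs of the quadratic form $\mathbf E_S[\omega\,\mathbf z\mathbf z^\top]$ restricted to $U$.
> 2. While $\lambda_k>K$: put $\chi=\sum_{j\le k}(\mathbf u_j\cdot\mathbf z)^2/\lambda_j$ and $\omega\leftarrow(1-\chi/\chi_{\max})\,\omega$, where the maximum is over points of positive weight.
> 3. Let $V$ be spanned by $\mathbf E_S[\omega\mathbf z]$ and the $\mathbf u_j$ with $j\le\min(k,\dim U)$.
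> 4. Draw $\lceil CL/\epsilon\rceil$ uniform vectors $\mathbf v$ from the ball of radius $11$ in $V$. Return one with $\Pr_S[|\mathbf v\cdot\mathbf z|\le R]\ge3/4$ and $\mathbf E_S\,\mathrm{clip}(\mathbf v\cdot\mathbf z)\ge0.7$.

**Lemma 5.3** (Separating Direction)**.** *Let $\mu(H)\ge10p$ and $\mu_+(H)\ge1/e$, and let $S,\mathbf z,U$ be as above. With probability $1-\epsilon$, Algorithm 2 returns $\mathbf v$ with $\|\mathbf v\|\le11$ and $\mathbf E_{\mu_+}[\mathbf v\cdot\mathbf z]\ge1/2$. It uses $\tilde O(1)$ products with $\mathbf W$ and $\tilde O(d^2+d/\epsilon)$ further time.*

*Proof.* Put $\nu=\mu_H$, $\mathbf a=\mathbf E_{\mu_+}\mathbf z$ and $\boldsymbol\Gamma=\mathbf E_{\mu_+}[\mathbf z\mathbf z^\top]$. We have $\nu(H^*)\ge p/e\ge\epsilon$. Theorem 1.4 applied to $\nu$, together with (1) applied to $\mu_+$, gives
$$\lambda_j(\boldsymbol\Gamma)\le C_5(1+L/j)^2.\tag{3}$$
Set $K=\max\{1,\ C_4,\ 24\cdot17^2C_5\}$.

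We will use one observation about clipping. Let $g$ be affine with $\Pr_S[|g|\le b]\ge3/4$, where $b\ge1$. Then
$$\|g\|_{\mu_+}\le Cb,\qquad|\mathbf E_S\,\mathrm{clip}(g)-\mathbf E_{\mu_+}g|\le Cb^2\sqrt\gamma.\tag{4}$$
Indeed, (S1) gives $\mu_+(|g|\le b)\ge1/2$, and Fact 2.1(2) yields the first bound. By (S1), the two expectations of $\mathrm{clip}(g)$ differ by at most $2\sqrt\gamma$. The second bound follows because $|g-\mathrm{clip}(g)|\le\sqrt\gamma\,g^2$.

*A good direction exists.* Write $H^*=\{\mathbf u\cdot\mathbf z>t\}$ with $\|\mathbf u\|=1$. Under $\nu$, the variable $\mathbf u\cdot\mathbf z$ has density at most $2$. It exceeds its mean with probability at least $1/e$, and it exceeds $t$ with probability at most $1/10$. Hence $t\ge\frac12(\frac1e-\frac1{10})-\frac1{100}\ge\frac1{10}$. The vector $\mathbf v^*=\mathbf u/(\mathbf u\cdot\mathbf a)$ therefore has $\|\mathbf v^*\|\le10$ and $\mathbf v^*\cdot\mathbf a=1$. Since $\mathbf v^*\cdot\mathbf z>0$ on $H^*$, it also has $\|\mathbf v^*\cdot\mathbf z\|_{\mu_+}\le\sqrt2$.

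*The filter removes little weight.* In an iteration of Step 2, let $\mathbf D$ have columns $\mathbf u_j/\sqrt{\lambda_j}$ for $j\le k$, and put
$$\mathbf B=\mathbf D^\top\mathbf E_S[\omega\mathbb 1_{H^*}\mathbf z\mathbf z^\top]\,\mathbf D .$$
Then $\mathbf B\preceq\mathbf I$. By (S2), $\lambda_j(\mathbf B)\le6\lambda_j(\boldsymbol\Gamma)/K$, and by (3) this is at most $1/4$ for $j>k/4$. So
$$\mathbf E_S[\omega\chi\mathbb 1_{H^*}]=\mathrm{tr}\,\mathbf B\le k/2=\tfrac12\mathbf E_S[\omega\chi].$$
Each iteration thus removes at least as much weight outside $H^*$ as inside. By (S1), at most a $\gamma$-fraction of $S$ lies outside $H^*$. Hence $\mathbf E_S[1-\omega]\le2\gamma$ throughout. Each iteration sets a weight to zero, so there are at most $|S|$ iterations.

*Directions orthogonal to $V$ can be dropped.* Let $g=\mathbf u'\cdot\mathbf z$ for a unit vector $\mathbf u'\perp V$. Splitting $\mathbf u'$ along $U$ and $U^\perp$ gives $\mathbf E_S[\omega g^2]\le(\sqrt K+\sqrt{C_4})^2\le4K$. Also $\mathbf E_S[\omega g]=0$. It follows that
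$$\Pr_S[|g|>8\sqrt K]\le\tfrac1{16}+2\gamma,\qquad|\mathbf E_S\,\mathrm{clip}(g)|\le(4K+2)\sqrt\gamma .$$
By (4), $\|g\|_{\mu_+}\le C\sqrt K$ and $|\mathbf u'\cdot\mathbf a|\le CK\sqrt\gamma$. For small $\gamma$, the vector $\mathbf v_0=\mathrm{proj}_V\mathbf v^*$ therefore satisfies
$$\|\mathbf v_0\|\le10,\qquad\mathbf v_0\cdot\mathbf a\ge0.9,\qquad\|\mathbf v_0\cdot\mathbf z\|_{\mu_+}\le C\sqrt K .$$

*The search succeeds.* Consider the half-ellipsoid
$$\mathcal E=\{\boldsymbol\xi\in V:\ \|\boldsymbol\xi\|^2+\boldsymbol\xi^\top\boldsymbol\Gamma\boldsymbol\xi/K\le1,\ \ \boldsymbol\xi\cdot\mathbf a\ge0\}.$$
Let $R$ be a large multiple of $\sqrt K$. Then every $\mathbf v\in\mathbf v_0+\mathcal E$ has $\|\mathbf v\|\le11$, $\mathbf v\cdot\mathbf a\ge0.9$ and $\|\mathbf v\cdot\mathbf z\|_{\mu_+}\le R/4$. Choose $\gamma$ so small that the error in (4) is at most $0.2$ for $b=R$. Every such $\mathbf v$ passes the first test, by Markov's inequality and (S1), and then the second, by (4). Conversely, (4) shows that any vector passing both tests has $\mathbf v\cdot\mathbf a\ge1/2$.

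By (3), $\lambda_j(\boldsymbol\Gamma)/K\le((k+1)/j)^2$ for $j\le k+1$, and restricting $\boldsymbol\Gamma$ to $V$ only lowers its eigenvalues. Since $\dim V\le k+1$, one trial lands in $\mathbf v_0+\mathcal E$ with probability at least
$$\frac12\prod_{j=1}^{k+1}\frac{j}{11\sqrt2\,(k+1)}\ge\frac12(16e)^{-(k+1)}\ge\frac12e^{-4k-4}\ge c\epsilon .$$
All trials miss with probability at most $\epsilon$.

The coordinates of all points of $S$ in $U$ and $V$ take $\tilde O(1)$ products with $\mathbf W$ and $\tilde O(d^2)$ further time. After that, each filter iteration and each trial costs $\tilde O(d)$. □

We use this direction for a step in the style of Frank & Wolfe (1956) on the potential $\Psi(h)=\mathbf E_\mu[h_+]$, subject to $h(\mathbf c_+)\ge1$. Write $m(h)=\mu(h>0)$ and $s(h)=\Psi(h)/m(h)$.

**Lemma 5.4** (Cap Contraction)**.** *There is a constant $\eta\in(0,1)$ with the following property. Let $h(\mathbf c_+)\ge1$, let $\mathbf z=\mathbf W(\mathbf x-\mathbf c)$ round $\mu_H$ for $H=\{h>0\}$, and let $\mathbf v$ satisfy the conclusion of Lemma 5.3. Define*
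$$h'=\frac{h+\eta\,h(\mathbf c)\,(4\mathbf v\cdot\mathbf z-1)}{1+\eta\,h(\mathbf c)}.\tag{5}$$
*Then $h'(\mathbf c_+)\ge1$, $\ \Psi(h')\le(1-\eta/8)\Psi(h)$, $\ m(h')\ge m(h)/2$, and $s(h')\le4/\eta$.*

*Proof.* Put $m=m(h)$, $s=s(h)$ and $g=4\mathbf v\cdot\mathbf z-1$. Then $g(\mathbf c_+)\ge1$, $\mathbf E_{\mu_H}g\le-1/2$ and $\|g\|_{\mu_H}\le100$. By Fact 2.1(2), $h$ has standard deviation at most $s$ under $\mu_H$. Since $\mathbf z$ rounds $\mu_H$, we get $|h(\mathbf c)-s|\le s/50$. So $h'$ is a convex combination of $h$ and $g$, which proves the first claim.

Let $\Delta=\eta\,h(\mathbf c)\,g$, so that $\|\Delta\|_{\mu_H}\le200\eta s$. Pointwise,
$$(h+\Delta)_+\le(h+\Delta)\mathbb 1_H+|\Delta|\,\mathbb 1\{|h|\le|\Delta|\}.$$
For small $\eta$, Lemma 3.1 gives
$$\Psi(h+\Delta)\le(1-\eta/4+C\eta^2)sm\le(1-\eta/8)sm,\qquad m(h')\ge(1-C\eta)m\ge m/2 .$$
Finally, $\Psi(h')\le\Psi(h+\Delta)/(1+\eta s/2)$. Hence $s(h')\le2s/(1+\eta s/2)\le4/\eta$. □

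Let $M_i=(1-\eta/8)^i$, and let $T=O(L)$ be the least $i\ge0$ with $M_i\le1000\hat p/\eta$.

> **Algorithm 3** Shrinking the Cap
>
> Draw $S$ as in Lemma 5.1 and set $h\equiv1$. For $i=0,\dots,T-1$:
> 1. Put $n_i=\lceil Cd(T-i)^2\rceil$, and draw $\lceil16n_i/(\eta M_i)\rceil$ fresh points.
> 2. If fewer than $n_i$ lie in $H=\{h>0\}$, skip the round. Otherwise apply Lemma 5.2 to the first $n_i$ that do, run Algorithm 2, and update $h$ by (5).
>
> **Return** $\{h>0\}$.

**Proposition 5.5** (Balanced Cap)**.** *With probability $0.8$, Algorithm 3 returns a balanced cap, using $O(d/p)$ examples and $\tilde O(d^2/\epsilon)$ time.*

*Proof.* Assume that $S$ satisfies Lemma 5.1. We show that at the start of round $i$,
$$h(\mathbf c_+)\ge1,\qquad\Psi(h)\le M_i,\qquad s(h)\le4/\eta,\qquad m(h)\ge1.5p .$$
These hold for $h\equiv1$. By Fact 2.1(1), the first implies $\mu_+(h\ge1)\ge1/e$.

Except with probability $e^{-cn_i}$, a skipped round has $m(h)\le\eta M_i/8$ and any other round has $m(h)\ge\eta M_i/64\ge10p$. In the first case, $\Psi(h)=s(h)m(h)\le M_i/2\le M_{i+1}$. In the second case, Lemmas 5.2–5.4 apply with $\tau=1/(100(T-i)^2)$ and preserve all four conditions. Reusing $S$ is legitimate, because (S1)–(S3) do not refer to $H$. The failure probabilities of all rounds sum to at most $0.1$.

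At the end, $\mu(h\ge1)\ge p/e$. Log-concavity of the tail gives
$$\frac{1250p}{\eta}\ge\Psi(h)\ge\tfrac12\,\mu(h\ge\tfrac12)\ge\tfrac12\sqrt{m(h)\,p/e}.$$
So the cap is balanced with $C_1=4e(1250/\eta)^2$.

The rounds use $O(\sum_in_i/M_i)=O\big(\frac dp\sum_{j\ge1}j^2(1-\eta/8)^j\big)=O(d/p)$ examples. Since $n_i=O(dL^2)$, each round takes time $\tilde O(d^2/\epsilon)$. □

### 5.1. Proof of Theorem 1.3

**Known noise rate.** Compute $\hat p$ from $O(1/\epsilon)$ examples and run Algorithm 3. Round its cap $H$ by Lemma 5.2, using $O(d)$ samples of $\mu_H$. Then run Algorithm 1 with $\rho=C_3\epsilon/\hat p$, which satisfies $C_3\epsilon'\le\rho\le c$.

At step $j$, estimate $\mathbf G_j$ by averaging over $\lceil Ad/\sqrt{r_j\rho}\rceil$ fresh examples from $H$, where $A$ is a large constant. By Lemma 4.1(a), or by roundedness for $j=0$, one summand has expected squared norm $O(dr_j)$. So the error exceeds $c_1r_j$ with probability $O(A^{-1}\sqrt{\rho/r_j})$. These probabilities sum to at most $0.01$.

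The batch sizes sum to $O(d/\rho)$. Rejection sampling supplies them from an expected $O(d/(\rho\mu(H)))=O(d/\epsilon)$ examples. Each step needs one pass over its batch and two products with $\mathbf W$. We abort any run that exceeds a large multiple of these sample and time bounds. By Proposition 4.2, the resulting learner uses $O(d/\epsilon)$ examples and $\tilde O(d^2/\epsilon)$ time, and has error at most $C_6\epsilon$ with probability at least $1/2$.

**Non-isotropic marginals.** By Fact 2.3, $O(d)$ examples and $O(d^3)$ time give a map that rounds $\mu$ with probability $0.99$. The learner accesses points only by multiplying the matrix of a batch, or its transpose, by a vector. We apply the rounding map to that vector or to the result, rather than to every point. This adds $O(d^2)$ time per product. Every batch has $\Omega(d)$ rows, so the total time changes by a constant factor.

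To share one such map among all the runs below, we compute it once from $O(d\log(1/\delta))$ examples, as follows. Split them into $O(\log(1/\delta))$ groups of $O(d)$ points, each group large enough that Fact 2.3 holds with accuracy $10^{-4}$ in place of $1/200$; this changes only its constant. Except with probability $\delta/4$, most groups are accurate. Choose a group whose mean and covariance agree, to relative accuracy $10^{-3}$ in its own whitened coordinates, with those of a majority. Such a group exists and agrees with an accurate one, so its whitening map rounds $\mu$. Each comparison costs $O(d^3)$. The additive cost in Theorem 1.3 is thus $O(d^3)$ for constant $\delta$, and $O(d^3\log^2(1/\delta))$ in general.

**Unknown noise rate and high confidence.** For each $\epsilon_i=2^i\epsilon\le2$ with $i\ge0$, run the learner $O(\log(1/\delta))$ times with rate $\epsilon_i$. Test the outputs on $O((i+\log(1/\delta))/\epsilon_i)$ fresh examples, and accept those with empirical error at most $2C_6\epsilon_i$. Return an accepted halfspace with the least $i$.

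By Chernoff bounds, except with probability $\delta/4$, every level accepts all outputs of error at most $C_6\epsilon_i$ and none of error above $4C_6\epsilon_i$. The first level with $\epsilon_i>\mathrm{opt}$ produces an output of the former kind, except with probability $\delta/4$. The returned error is therefore at most $4C_6\max(\epsilon,2\,\mathrm{opt})$. The costs of the levels sum to $O(d\log(1/\delta)/\epsilon)$ examples and $\tilde O(d^2/\epsilon)$ time. Rescaling $\epsilon$ completes the proof. □

## A. The Proof of Lemma 5.1

**Fact A.1** (Latała & Strzelecka, 2016, Theorem 5)**.** *For a log-concave vector $X$ and $r,q\ge1$, with $r'$ the exponent dual to $r$,*
$$(\mathbf E\|X\|_r^q)^{1/q}\le Cr\Big(\mathbf E\|X\|_r+\sup_{\|\mathbf t\|_{r'}\le1}(\mathbf E|\mathbf t\cdot X|^q)^{1/q}\Big).$$

**Fact A.2** (from Tikhomirov, 2018, Theorem 1)**.** *Let $Y_1,\dots,Y_n$ be i.i.d. centered isotropic vectors in $\mathbb R^d$, with $n\ge2d$ and $\mathbf E(\mathbf u\cdot Y_1)^4\le B$ for all unit $\mathbf u$. With probability $1-1/d$,*
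$$\Big\|\frac1n\sum_iY_iY_i^\top\Big\|\le C_B\Big(1+\frac1n\max_i\|Y_i\|^2\Big).$$

Let $Q$ be the law of $\mathbf x$ given $y=1$. Then $Q\le e^L\mu$, and $Q$ is within total variation distance $O(\epsilon/p)$ of $\mu_+$. Let $S^*$ consist of the drawn points that lie in $H^*$. With probability $0.99$, both $n=|S|$ and $|S^*|$ lie in $[0.7C_\gamma d,1.3C_\gamma d]$. Given its size, $S$ is i.i.d. from $Q$, and likewise $S^*$ from $\mu_+$.

With probability $0.99$, the VC inequality for halfspaces gives (S1). With probability $0.99$, Fact 2.3 gives $\mathbf E_{S^*}g^2\le3\|g\|_{\mu_+}^2$ for all affine $g$. Since $S\cap H^*\subseteq S^*$ and $|S^*|\le2|S|$, (S2) follows.

For (S3) we may assume $d\ge J$. In particular, $d$ is large. Let $X$ list the coordinates of $\mathbf x$ along $k$ orthonormal vectors. For $r\in\{2,4\}$ and $q\ge L$, Fact A.1, Fact 2.1(2) and $Q\le e^L\mu$ give
$$(\mathbf E_Q\|X\|_r^q)^{1/q}\le C(k^{1/r}+q).\tag{6}$$

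Take $r=4$, $k=J$ and $q=L\ge4$. This shows that any $J$ orthonormal vectors satisfy $\sum_i\mathbf E_Q(\mathbf u_i\cdot\mathbf x)^4\le B^2J$ for a constant $B$. A maximal orthonormal family with all fourth moments above $B^2$ therefore has fewer than $J$ members. Let $F$ be its orthogonal complement. Every unit $\mathbf u\in F$ has $\mathbf E_Q(\mathbf u\cdot\mathbf x)^4\le B^2$. So the second moment matrix $\mathbf M$ of $\mathrm{proj}_F\mathbf x$ under $Q$ is at most $B\mathbf I$.

For $\mathbf x_i\in S$, put $Y_i=\sigma_i\,\mathrm{proj}_F\mathbf x_i+\boldsymbol\xi_i$, with independent uniform signs $\sigma_i$ and independent $\boldsymbol\xi_i\sim\mathcal N(\mathbf 0,B\mathbf I-\mathbf M)$. The vectors $Y_i/\sqrt B$ satisfy the hypotheses of Fact A.2 with a universal moment bound.

By (6) with $r=2$, $k=d$ and $q=L+\ln n$, Markov's inequality gives
$$\max_i\|\mathbf x_i\|\le C(\sqrt d+L+\ln n)\le C\sqrt n$$
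with probability $0.99$. The standard bound for Gaussian matrices gives $\|\sum_i\boldsymbol\xi_i\boldsymbol\xi_i^\top\|\le Cn$ with probability $0.99$, and this also bounds each $\|\boldsymbol\xi_i\|^2$. Fact A.2 now yields $\|\sum_iY_iY_i^\top\|\le Cn$.

For unit $\mathbf u\in F$ we have $(\mathbf u\cdot\mathbf x_i)^2\le2(\mathbf u\cdot Y_i)^2+2(\mathbf u\cdot\boldsymbol\xi_i)^2$, and hence $\mathbf E_S(\mathbf u\cdot\mathbf x)^2\le C$. Since $F$ has codimension less than $J$, (S3) follows. □

## B. The Proof of Lemma 5.2

**The map.** Let $\mathbf c$ and $\widehat{\boldsymbol\Sigma}$ be the empirical mean and covariance of the $n$ points, and let $\boldsymbol\Sigma=\mathrm{Cov}(\mu_H)$. Assume the event of Fact 2.3 in the isotropic coordinates of $\mu_H$. By Theorem 1.4, the spectrum of $\widehat{\boldsymbol\Sigma}$ lies in $[a,b]$ with $a=c\epsilon^2$ and $b=CL^2$.

Consider the ellipse with foci $a,b$ that passes through $a/2$. Its Bernstein parameter is $\varrho\ge1+\sqrt{a/b}$. Inside it, $t^{-1/2}$ is analytic and bounded by $\sqrt{2/a}$. The Chebyshev interpolant $P$ of degree $q$ therefore has error at most $4\sqrt{2/a}\,\varrho^{-q}/(\varrho-1)$ on $[a,b]$ (Trefethen, 2013, Theorem 8.2). For some $q=O(L^2/\epsilon)$, this gives $|P(t)\sqrt t-1|\le0.1$ on $[a,b]$.

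Set $\mathbf W=P(\widehat{\boldsymbol\Sigma})$. Then $0.8\,\mathbf I\preceq\mathbf W\boldsymbol\Sigma\mathbf W\preceq1.25\,\mathbf I$ and $\|\mathbf E_{\mu_H}\mathbf z\|\le1/100$. The Chebyshev coefficients of $P$ take $\tilde O(q)$ time by the fast Fourier transform. The three-term recurrence applies $\mathbf W$ using $q$ products with $\widehat{\boldsymbol\Sigma}$. Each product is computed directly from the points in time $O(nd)$.

**The subspace.** Put $r=J+\lceil L\rceil$. If $r\ge d$, take $U=\mathbb R^d$. Otherwise let $\mathbf Z$ have rows $|S|^{-1/2}\,\mathbf W(\mathbf x-\mathbf c)$ for $\mathbf x\in S$. Consider the vectors $\mathbf u$ for which $\mathbf W\mathbf u$ is orthogonal to

- the top $J-1$ eigenvectors of $\mathbf E_S[\mathbf x\mathbf x^\top]$,
- the vector $\mathbf c$, and
- the bottom $\lceil L\rceil$ eigenvectors of $\boldsymbol\Sigma$.

They form a subspace of codimension at most $r$. For such $\mathbf u$, (S3) and the lower bound in Theorem 1.4 give
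$$\|\mathbf Z\mathbf u\|^2=\mathbf E_S(\mathbf W\mathbf u\cdot\mathbf x)^2\le C\|\mathbf W\mathbf u\|^2\le C\,\mathbf u^\top\mathbf W\boldsymbol\Sigma\mathbf W\mathbf u\le C\|\mathbf u\|^2 .$$
So the singular value $\sigma_{r+1}(\mathbf Z)$ is at most a universal constant.

Randomized simultaneous iteration (Musco & Musco, 2015, Theorem 1) uses $O(r\log d)$ products with $\mathbf Z$ and $\mathbf Z^\top$, and $\tilde O(dr^2)$ further time. With probability $0.99$, it finds a subspace of dimension $r$ on whose orthogonal complement $\mathbf Z$ has norm at most $2\sigma_{r+1}(\mathbf Z)$. Let $U$ be the sum of the subspaces from $\lceil L\rceil$ independent runs. It has dimension $O(L^5)$, and it has the required property unless all runs fail, which has probability at most $\epsilon$. Each product with $\mathbf Z$ or $\mathbf Z^\top$ costs one product with $\mathbf W$ and $O(d^2)$ further time, so the total time is $\tilde O(nd/\epsilon)$. □
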